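# Linear Complexity Skeleton Approximation of Rectangular Kernel Matrices: Rank-Independent Geometric Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Chow and Xi approximate a rectangular kernel matrix from $r$ geometrically selected rows and columns. Their entrywise error bound is of first order in the covering radii $\delta_1,\delta_2$ of the selected subsets, and it contains factors $\sqrt r$ and the norm of a pseudoinverse. We give a deterministic algorithm that turns any such selection into one with at most $12r$ points, in time linear in the size of the data. For every Lipschitz kernel the error is $O(\sqrt r\min(\delta_1,\delta_2))$, with no pseudoinverse norm. It is $O(\sqrt{\delta_1\delta_2})$ for Lipschitz positive semidefinite kernels and $O(\delta_1\delta_2)$ for kernels with Lipschitz feature maps, such as the Gaussian. The constants do not depend on the rank, the dimension or the number of points. Examples show that none of the three orders can be improved in general.

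## 1 Introduction

Let $X,Y\subset\mathbb R^d$ be sets of $m$ and $n$ points, and let $K=K_{XY}=[\kappa(x,y)]_{x\in X,y\in Y}$ be the matrix of a real kernel function $\kappa$. A typical example is the covariance between training and test points in Gaussian process regression. For large data sets, a low-rank approximation has to be found without evaluating all $mn$ entries.

Cai, Chow and Xi [2] select subsets $S_1\subseteq X$ and $S_2\subseteq Y$ with $r_1$ and $r_2$ points by a geometric rule such as farthest point sampling (FPS). Put
$$r=r_1+r_2,\qquad \delta_1=\max_{x\in X}\operatorname{dist}(x,S_1),\qquad \delta_2=\max_{y\in Y}\operatorname{dist}(y,S_2).$$
For a kernel with Lipschitz constant $L$, their main estimate [2, Theorem 2.3] is
$$\|K-K_{XS_2}K_{S_1S_2}^+K_{S_1Y}\|_{\max}\le(1+\sqrt{r_2})L\delta_1+(1+\sqrt{r_1})L\delta_2+\|K_{S_1S_2}^+\|\sqrt{r_1r_2}\,L^2\delta_1\delta_2. \tag{1}$$
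Geometry does not control $\|K_{S_1S_2}^+\|$. Moreover, if the data fill a region of dimension at least two, then even the first two terms fail to decrease as more points are selected.

Bounds without rank-dependent factors are known in two situations. The first is the symmetric positive semidefinite case with $X=Y$. Jeong, Townsend and Wang [10] bound the Cholesky residual of a Lipschitz kernel by the fill distance, and Neumayer and T. Ullrich [14] prove a sharp bound in terms of Kolmogorov widths. These arguments do not cover a rectangular block.

The second is selection by volume maximization. Osinsky and Zamarashkin [15] and M. Ullrich [16] obtain entrywise bounds of optimal order for general matrices. Their selection must be optimal under the simultaneous exchange of a row and a column, a condition that involves every entry of $K$. Complete pivoting, analyzed by Gilles [6], also searches the whole matrix. Partially pivoted adaptive cross approximation [1] has linear cost, but it can stagnate on clustered data [2].

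This paper obtains rank-independent bounds for rectangular matrices at linear cost. Starting from arbitrary $S_1,S_2$, we compute $I\subseteq X$ and $J\subseteq Y$ with $|I|+|J|\le12r$, and use
$$B=K_{XJ}(K_{IJ})_\tau^+K_{IY}. \tag{2}$$
Here $A_\tau^+$ is the pseudoinverse of $A$ after the singular values not exceeding $\tau$ are set to zero. This core goes back to [9] and is also used in the experiments of [2]. Up to constants independent of $r,m,n,d$, Theorem 2.3 gives the following errors.

| Kernel | Maximum entrywise error |
|---|---|
| any $L$-Lipschitz kernel | $\sqrt r\,L\min(\delta_1,\delta_2)$ |
| $L$-Lipschitz, (conditionally) positive semidefinite | $L\sqrt{\delta_1\delta_2}$ |
| Gaussian with bandwidth $\sigma$ | $\delta_1\delta_2/\sigma^2$ |
| logarithmic, with $X,Y$ at distance $\Delta\ge2(\delta_1+\delta_2)$ | $(\delta_1\delta_2/\Delta^2)\log r$ |

For smooth kernels, Theorem 2.4 gives the order $(\delta_1\delta_2)^s$ for any $s$. The price of these improvements is a constant factor in the number of points, arithmetic cubic in $r$, and a selection step that depends on the kernel. Proposition 4.3 shows that changing the core alone cannot achieve them.

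The main idea is to use geometry only to build a low-rank *surrogate* $K_0$, and then to add rows and columns one at a time according to two scores. The first is a leverage score, controlled by a determinant as in online row sampling [3]. The second measures the growth of a smoothed nuclear norm of the selected block of $K-K_0$. It is suggested by the dual description of the factorization norm $\gamma_2$ through weighted nuclear norms [11]. Together, the two scores let separate tests on rows and on columns control all $mn$ entries.

Section 2 treats the two-sided form (2), and Section 3 the one-sided form. Section 4 gives examples showing sharpness, and Section 5 concludes. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_*$ for the nuclear norm and $\mathbf e_i$ for coordinate vectors. A kernel is called $L$-Lipschitz if it is so in each variable separately. Operation counts assume exact arithmetic and cubic cost for a dense SVD.

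## 2 Two-sided approximation of rectangular kernel matrices

### 2.1 Algorithm

A *surrogate of rank at most $k$* is an explicitly given matrix $K_0=FMG^T$, where each of $F$ and $G$ has between $1$ and $k$ columns and full column rank. Any product of an $m\times k$ and a $k\times n$ matrix can be put in this form in $O(k^2(m+n))$ operations. Set $E=K-K_0$, and write $F_x$ and $F_I$ for the rows of $F$ indexed by $x$ and $I$.

Fix a tolerance $\tau>0$. For index sets $I,J$ such that $F_I$ and $G_J$ have full column rank, define
$$D=\frac{E_{IJ}}\tau,\qquad e_x=\frac{E_{xJ}^T}\tau,\qquad Z=\begin{bmatrix}F_I&D\\0&\mathrm{Id}\end{bmatrix},\qquad z_x=\begin{bmatrix}F_x^T\\e_x\end{bmatrix}.$$
The two scores of a row $x$ are
$$\ell(x)=z_x^T(Z^TZ)^{-1}z_x,\qquad g(x)=e_x^T(\mathrm{Id}+D^TD)^{-1/2}e_x .$$
The scores of a column $y$ are defined in the same way for $K^T$ and $K_0^T$. By the formula for the least-norm solution of a linear system,
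$$\ell(x)=\min\{\|c\|^2+\|\rho\|^2:\ F_I^Tc=F_x^T,\ \ D^Tc+\rho=e_x\}. \tag{3}$$

**Algorithm 1.** *Two-sided compression from a surrogate*

*Input:* access to entries of $K$, a surrogate $K_0=FMG^T$, a tolerance $\tau$.

*Output:* the approximation (2).

1. Apply Lemma 2.1 below to $F$ and $G$ to obtain $I_0$ and $J_0$. Set $I=I_0$ and $J=J_0$.
2. While some row $x\notin I$ or column $y\notin J$ has a score larger than $3$, add one such index and recompute the scores.
3. Return $K_{XJ}$, $(K_{IJ})_\tau^+$ and $K_{IY}$.

Once the surrogate is given, the only entries of $K$ that are evaluated are those of the returned matrices $K_{XJ}$ and $K_{IY}$.

### 2.2 Complexity and error analysis

#### 2.2.1 Algebraic preparation

We measure $E$ in two norms. The first is the classical factorization norm
$$\gamma_2(E)=\inf\Big\{\max_x\|a_x\|\,\max_y\|b_y\|:\ E_{xy}=\langle a_x,b_y\rangle\text{ for all }x,y\Big\},$$
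where the vectors lie in a real Hilbert space. The second involves only small submatrices.

**Definition 2.1.** The *local nuclear norm* of $E$ is
$$\nu_k(E)=\frac1{6k}\max\{\|E_{IJ}\|_*:\ |I|+|J|\le12k\}.$$

We have $\|A_1A_2\|_*\le\|A_1\|_F\|A_2\|_F$ and $\|A\|_*\le\sqrt{\operatorname{rank}A}\,\|A\|_F$. Since $\min(|I|,|J|)\le\sqrt{|I||J|}\le6k$ in the definition, it follows that
$$\nu_k(E)\le\gamma_2(E),\qquad \nu_k(E)\le\sqrt{6k}\,\|E\|_{\max}. \tag{4}$$
Also $\|E\|_{\max}\le\gamma_2(E)$ and $\|E\|_*\le\sqrt{mn}\,\gamma_2(E)$.

The first lemma is a standard exchange argument from optimal design and rectangular volume maximization [5, 12].

**Lemma 2.1.** *Let $F\in\mathbb R^{m\times k}$ have rank $k$. In $O(mk^2\log(2k))$ operations one can find $I_0$ with $|I_0|\le2k$ such that $F_{I_0}$ has rank $k$ and*
$$F_x(F_{I_0}^TF_{I_0})^{-1}F_x^T\le3\quad\text{for all }x.$$

*Proof.* Call the left side the leverage of $x$. If $m\le2k$, take all rows. Otherwise, note that leverages are unchanged when $F$ is multiplied on the right by an invertible matrix. By Gaussian elimination with partial pivoting, we may therefore assume that $\|F\|_{\max}\le1$ and that $k$ rows of $F$ form a unit triangular matrix. Start with any $2k$ rows that include these. Their Gram determinant $\det(F_{I_0}^TF_{I_0})$ is at least $1$.

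If some row has leverage above $3$, add it. This multiplies the determinant by more than $4$. The leverages of the $2k+1$ selected rows, taken with respect to the enlarged set, sum to $k$. Deleting the row of least leverage therefore multiplies the determinant by more than $1/2$. Each exchange thus doubles the determinant, which is at most $(2k)^k$ by Hadamard's inequality. There are at most $k\log_2(2k)$ exchanges, and each costs $O(mk)$ by rank-one updates. ∎

**Lemma 2.2.** *For every matrix $A$ and $\tau>0$ there is a matrix $T$ with $\|T\|\le2$ such that, for all vectors of compatible sizes,*
$$(A^Tc+\tau\rho)^TA_\tau^+(Ac'+\tau\rho')-c^TAc'=\tau\begin{bmatrix}c\\\rho\end{bmatrix}^TT\begin{bmatrix}c'\\\rho'\end{bmatrix}.$$

*Proof.* Expansion gives
$$T=\begin{bmatrix}(AA_\tau^+A-A)/\tau&0\\0&\tau A_\tau^+\end{bmatrix}+\begin{bmatrix}0&AA_\tau^+\\A_\tau^+A&0\end{bmatrix},$$
and both summands have norm at most $1$. ∎

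The next theorem shows that the stopping rule controls the entire matrix.

**Theorem 2.1.** *For any matrix $K$, any surrogate and any $\tau>0$, the output of Algorithm 1 satisfies*
$$\|K-B\|_{\max}\le\|E\|_{\max}+18\tau,\qquad \gamma_2(K-B)\le\gamma_2(E)+23\tau.$$

*Proof.* Let $A=K_{IJ}=F_IMG_J^T+\tau D$. For $x\notin I$, let $(c,\rho)$ attain the minimum in (3). For $x\in I$, take $c=\mathbf e_x$ and $\rho=0$. Define $(c',\rho')$ for each $y$ in the same way. The constraints in (3) and the stopping rule give
$$K_{xJ}^T=A^Tc+\tau\rho,\quad K_{Iy}=Ac'+\tau\rho',\quad \|c\|^2+\|\rho\|^2\le3,\quad \|c'\|^2+\|\rho'\|^2\le3. \tag{5}$$

Consider first the rows in $I$. Column $y$ of $(K-B)_{IY}$ equals $(\mathrm{Id}-AA_\tau^+)(Ac'+\tau\rho')$, whose norm is at most $\tau(\|c'\|+\|\rho'\|)\le\sqrt6\,\tau$. Hence this block has $\gamma_2$ norm at most $\sqrt6\,\tau$. By symmetry, so does the block indexed by $(X\setminus I)\times J$.

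Now let $x\notin I$ and $y\notin J$. The constraints in (3) imply $c^TAc'=(K_0)_{xy}+\tau c^TDc'$, so
$$(K-B)_{xy}=E_{xy}-\tau c^TDc'-(B_{xy}-c^TAc'). \tag{6}$$
By (5) and Lemma 2.2, the last term defines a matrix with $\gamma_2$ norm at most $6\tau$.

To bound the middle term, write $D=\sum_i\sigma_iu_iv_i^T$ for the SVD, and put
$$c_i=u_i^Tc,\qquad \rho_i=v_i^T\rho,\qquad h_i=v_i^Te_x,\qquad w_i=(1+\sigma_i^2)^{-1/2}\le1.$$
Then $\sigma_ic_i=h_i-\rho_i$ and $\sum_iw_ih_i^2\le g(x)$. Since $\sigma_i\le w_i(\sigma_i^2+1)$, Minkowski's inequality gives
$$\sum_i\sigma_ic_i^2\le\sum_iw_i\big((h_i-\rho_i)^2+c_i^2\big)\le\Big(\sqrt{g(x)}+\sqrt{\ell(x)}\Big)^2\le12.$$
Likewise $\sum_i\sigma_i(v_i^Tc')^2\le12$. Therefore $c^TDc'=\sum_i\sigma_ic_i(v_i^Tc')$ is an inner product of two vectors of norm at most $\sqrt{12}$, one depending only on $x$ and the other only on $y$.

By (6), the remaining block of $K-B$ differs from that of $E$ by a matrix with $\gamma_2$ norm at most $18\tau$. This proves the first inequality. The second follows by adding the three blocks, since $18+2\sqrt6<23$. ∎

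It remains to bound the number of indices added.

**Theorem 2.2.** *If the surrogate has rank at most $k$ and $\tau\ge5\nu_k(E)$, then Algorithm 1 stops with $|I|+|J|\le12k$. It evaluates $O(k(m+n))$ entries of $K$ and performs $O(k^3(m+n))$ arithmetic operations.*

*Proof.* Define
$$\mathcal L_1=\log\frac{\det(Z^TZ)}{\det(F_{I_0}^TF_{I_0})},\qquad \mathcal N=\sum_i\Big(\sqrt{1+\sigma_i(D)^2}-1\Big).$$
Let $\mathcal L_2$ be the analogue of $\mathcal L_1$ for the transposed matrices, and let $\mathcal P=\mathcal L_1+\mathcal L_2+2\mathcal N$.

*Growth of $\mathcal L_1$ and $\mathcal L_2$.* Adding $x$ to $I$ appends the row $z_x^T$ to $Z$, so $\mathcal L_1$ increases by $\log(1+\ell(x))$. Adding $y$ to $J$ appends a column and a row to $Z$. In the new row, the new column has entry $1$ and the old columns have entry $0$. The new column is thus at distance at least $1$ from the span of the old ones, and $\mathcal L_1$ does not decrease. As $\mathcal L_1=0$ for $I=I_0$ and $J=\emptyset$, it is nonnegative at the start. The same statements hold for $\mathcal L_2$ with rows and columns interchanged.

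*Growth of $\mathcal N$.* Adding $x$ replaces $H=\mathrm{Id}+D^TD$ by $H'=H+e_xe_x^T$. Because $H\succeq\mathrm{Id}$, we have $e_x^TH^{-1}e_x\le g(x)$, and hence $H'\preceq(1+g(x))H$. The function $H\mapsto\operatorname{tr}H^{1/2}$ is concave with gradient $\frac12H^{-1/2}$, and $H\mapsto H^{-1/2}$ reverses the semidefinite order. The increase of $2\mathcal N$ is therefore
$$2\big(\operatorname{tr}H'^{1/2}-\operatorname{tr}H^{1/2}\big)\ge e_x^TH'^{-1/2}e_x\ge\frac{g(x)}{\sqrt{1+g(x)}}.$$
The same holds for columns, since $\mathcal N$ is invariant under transposition.

No term of $\mathcal P$ ever decreases, and a score above $3$ raises one term by more than $\min(\log4,3/2)=\log4$. After $t$ additions,
$$\mathcal P\ge t\log4. \tag{7}$$

*Upper bound.* Suppose that $t_1$ rows and $t_2$ columns have been added. By Fischer's inequality, $\det(Z^TZ)\le\det(F_I^TF_I)\det(\mathrm{Id}+D^TD)$. If $F$ has $k_1\le k$ columns, Lemma 2.1 and the arithmetic–geometric mean inequality give
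$$\frac{\det(F_I^TF_I)}{\det(F_{I_0}^TF_{I_0})}\le\Big(1+\frac{3t_1}{k_1}\Big)^{k_1}\le\Big(1+\frac{3t_1}k\Big)^k.$$
Both $\log(1+\sigma^2)$ and $\sqrt{1+\sigma^2}-1$ are at most $\sigma$. With the corresponding estimate for $G$ and the concavity of the logarithm, we obtain
$$\mathcal P\le2k\log\Big(1+\frac{3t}{2k}\Big)+4\|D\|_*. \tag{8}$$

If $t$ reached $8k$, we would have $|I|+|J|\le12k$, and hence $\|D\|_*\le6k\nu_k(E)/\tau\le6k/5$. Then (7) would give $\mathcal P>11k$, while (8) would give $\mathcal P\le(2\log13+4.8)k<10k$. So fewer than $8k$ indices are added.

Each pass evaluates $O(m+n)$ quadratic forms of size $O(k)$, at cost $O(k^2(m+n))$. This gives the operation count. ∎

*Remark.* The existence of a skeleton with entrywise error $O(\nu_k(E))$ can be deduced from [15], in the localized form used in the proof of [16, Theorem 4]. Indeed, the $(2k+1)$st singular value of any $4k\times4k$ submatrix of $K$ is at most $6\nu_k(E)$. The contribution of Theorems 2.1 and 2.2 is to reach the error $\|E\|_{\max}+O(\nu_k(E))$ by reading only $O(k)$ rows and columns, and to control the error in the stronger norm $\gamma_2$.

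*Remark.* The value $\nu_k(E)$ need not be known. One may try $\tau=\tau_0,2\tau_0,4\tau_0,\dots$ and abandon each run after $8k$ additions. The first completed run has $\tau\le\max(\tau_0,10\nu_k(E))$.

#### 2.2.2 Geometric estimates

Let $\pi_1:X\to S_1$ and $\pi_2:Y\to S_2$ be nearest-point maps, which cost $O(dr(m+n))$ to compute. Following Gordon's blending construction [8], define
$$(K_0)_{xy}=\kappa(\pi_1x,y)+\kappa(x,\pi_2y)-\kappa(\pi_1x,\pi_2y). \tag{9}$$
The first term has rank at most $r_1$, and the other two together have rank at most $r_2$. So (9) is a surrogate of rank at most $r$, available from $K_{S_1Y}$ and $K_{XS_2}$. Its error is the mixed difference
$$E_{xy}=\kappa(x,y)-\kappa(\pi_1x,y)-\kappa(x,\pi_2y)+\kappa(\pi_1x,\pi_2y). \tag{10}$$

Recall that a symmetric kernel is *conditionally positive semidefinite* if its quadratic form is nonnegative on vectors whose entries sum to zero. Covariance kernels and $-|x-y|$ are examples. We can now state the main result.

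**Theorem 2.3.** *Let $S_1\subseteq X$ and $S_2\subseteq Y$ be any non-empty subsets. Suppose that $\varepsilon>0$ and that one of the following holds.*

*(a) $\kappa$ is $L$-Lipschitz on $X\times Y$, and $\varepsilon\ge5\sqrt r\,L\min(\delta_1,\delta_2)$.*

*(b) $\kappa$ or $-\kappa$ is conditionally positive semidefinite on $X\cup Y$ and $L$-Lipschitz there, and $\varepsilon\ge2L\sqrt{\delta_1\delta_2}$.*

*(c) $\kappa(x,y)=\langle\Phi(x),\Psi(y)\rangle$ for Hilbert space valued maps with Lipschitz constants $L_1,L_2$, and $\varepsilon\ge L_1L_2\delta_1\delta_2$. For $\kappa=\exp(-|x-y|^2/\sigma^2)$ one can take $L_1L_2=2/\sigma^2$.*

*(d) $\kappa=|x-y|^{-p}$ with $p>0$, or $\kappa=\log|x-y|$ and $p=0$. The sets $X,Y$ are at distance $\Delta>0$ with $\Delta\ge2(\delta_1+\delta_2)$, and $\varepsilon\ge C_p\,\delta_1\delta_2\,\Delta^{-p-2}(\log r)^{1+p/2}$, where $C_p$ depends only on $p$.*

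*Then Algorithm 1, with the surrogate (9) and $\tau=5\varepsilon$, returns $|I|+|J|\le12r$ and*
$$\|K_{XY}-K_{XJ}(K_{IJ})_\tau^+K_{IY}\|_{\max}\le91\varepsilon.$$
*It uses $O(r(m+n))$ kernel evaluations and $O((r^3+dr)(m+n))$ arithmetic operations. In cases (b) and (c), also $\gamma_2(K-B)\le116\varepsilon$, and hence $\|K-B\|_*\le116\sqrt{mn}\,\varepsilon$.*

*Proof.* By Theorems 2.1 and 2.2, it suffices to show that $\|E\|_{\max}\le\varepsilon$ and $\nu_r(E)\le\varepsilon$. In cases (b) and (c) we prove the stronger inequality $\gamma_2(E)\le\varepsilon$.

(a) The terms of (10) can be paired in either variable, so $\|E\|_{\max}\le2L\min(\delta_1,\delta_2)$. Now use (4) and $2\sqrt6<5$.

(b) After a change of sign if necessary, $\kappa$ defines a semi-inner product on the vectors indexed by $X\cup Y$ with sum zero. In this product,
$$E_{xy}=\langle\mathbf e_x-\mathbf e_{\pi_1x},\ \mathbf e_y-\mathbf e_{\pi_2y}\rangle.$$
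The squared length of $\mathbf e_x-\mathbf e_u$ is $\kappa(x,x)-2\kappa(x,u)+\kappa(u,u)\le2L|x-u|$. Thus $\gamma_2(E)\le2L\sqrt{\delta_1\delta_2}$.

(c) Here $E_{xy}=\langle\Phi(x)-\Phi(\pi_1x),\Psi(y)-\Psi(\pi_2y)\rangle$, so $\gamma_2(E)\le L_1L_2\delta_1\delta_2$. The feature map of the Gaussian satisfies $\|\Phi(x)-\Phi(u)\|^2=2-2\kappa(x,u)\le2|x-u|^2/\sigma^2$.

(d) We use the identities
$$|z|^{-p}=\frac1{\Gamma(p/2)}\int_0^\infty e^{-t|z|^2}t^{p/2-1}\,dt,\qquad \log|z|=\frac12\int_0^\infty\big(e^{-t}-e^{-t|z|^2}\big)\frac{dt}t.$$
They give $E=c_p\int_0^\infty E^{(t)}t^{p/2-1}dt$, where $E^{(t)}$ is the mixed difference of $e^{-t|x-y|^2}$. By (c), $\gamma_2(E^{(t)})\le2t\delta_1\delta_2$.

The Hessian of $e^{-t|z|^2}$ has norm at most $(2t+4t^2|z|^2)e^{-t|z|^2}\le6te^{-t|z|^2/2}$. The segments $[x,\pi_1x]$ and $[y,\pi_2y]$ are at distance at least $\Delta/2$. Integrating the mixed derivative along them yields $\|E^{(t)}\|_{\max}\le6t\delta_1\delta_2e^{-t\Delta^2/8}$. By (4), both $\|E^{(t)}\|_{\max}$ and $\nu_r(E^{(t)})$ are at most
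$$15\,t\,\delta_1\delta_2\min\big(1,\sqrt r\,e^{-t\Delta^2/8}\big).$$
Substitute $u=t\Delta^2/8$ in the integral. The minimum is at most $1$ for $u\le\log r$ and at most $e^{-u/2}$ for $u\ge\log r$. Since $r\ge2$, integration gives the claim. ∎

Case (a) has the hypothesis of (1). It removes the pseudoinverse term and replaces the sum of the two radii by the smaller one. In case (c), both first-order terms of (1) disappear, and the product $\delta_1\delta_2$ loses its factor $\|K_{S_1S_2}^+\|\sqrt{r_1r_2}$. The algorithm is the same in all four cases. It evaluates $\kappa$ only on $X\times Y$ and does not use the feature maps.

Better surrogates give higher orders, still without any regularity assumption on the point sets.

**Theorem 2.4.** *Let $S_1\subseteq X$ and $S_2\subseteq Y$ be non-empty, and let $\varepsilon>0$. Suppose that one of the following holds.*

*(a) On $X\times Y$ we have $\kappa(x,y)=\int e^{i(\xi\cdot x+\zeta\cdot y)}d\mu(\xi,\zeta)$ for a finite complex measure $\mu$. For an integer $s\ge1$, set $q=\binom{d+s-1}{d}$ and $k=2qr$, and assume*
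$$\varepsilon\ge\frac{12q}{(s!)^2}(\delta_1\delta_2)^s\int|\xi|^s|\zeta|^s\,d|\mu|.$$

*(b) $\kappa$ is positive semidefinite on $X\cup Y$ and can be evaluated there. Set $k=r$, and assume $\varepsilon\ge\sqrt{\eta_1\eta_2}$, where*
$$\eta_1=\|K_{XX}-K_{XS_1}K_{S_1S_1}^+K_{S_1X}\|_{\max},\qquad \eta_2=\|K_{YY}-K_{YS_2}K_{S_2S_2}^+K_{S_2Y}\|_{\max}.$$

*Then an approximation (2) with $|I|+|J|\le12k$ and $\|K-B\|_{\max}\le91\varepsilon$ can be computed from $O(k(m+n))$ kernel evaluations, in time linear in $m+n$.*

*Proof.* In each case we construct a surrogate of rank at most $k$ with $\gamma_2(E)\le\varepsilon$, and apply Theorems 2.1 and 2.2 with $\tau=5\varepsilon$.

(a) The polynomials of degree less than $s$, restricted to a cell $\pi_1^{-1}(u)$, form a space of dimension at most $q$. Apply Lemma 2.1 to a basis of this space. We obtain at most $2q$ nodes in the cell and, for each $x$ in the cell, weights on the nodes that reproduce the value at $x$ of every such polynomial. The weights have 2-norm at most $\sqrt3$, hence 1-norm at most $\sqrt{6q}$.

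Let $P_1$ be the $m\times m$ matrix of these weights, and define $P_2$ for $Y$ in the same way. The surrogate $K_0=P_1K+(\mathrm{Id}-P_1)KP_2^T$ has rank at most $k$ and uses at most $k$ rows and columns. Its error is $E=(\mathrm{Id}-P_1)K(\mathrm{Id}-P_2)^T$.

By Taylor expansion about $u$, the vector $(\mathrm{Id}-P_1)[e^{i\xi\cdot x}]_{x\in X}$ has entries of modulus at most $(1+\sqrt{6q})(|\xi|\delta_1)^s/s!$, and similarly for $Y$. The real part of a complex matrix $ab^T$ has $\gamma_2$ norm at most $\|a\|_\infty\|b\|_\infty$. Integrating against $|\mu|$ and using $(1+\sqrt{6q})^2\le12q$ proves the claim.

(b) Write $\kappa(z,z')=\langle\Phi(z),\Phi(z')\rangle$, put $S=S_1\cup S_2$, and take $K_0=K_{XS}K_{SS}^+K_{SY}$. Then $E_{xy}=\langle Q\Phi(x),Q\Phi(y)\rangle$, where $Q$ projects onto the orthogonal complement of $\Phi(S)$. The number $\|Q\Phi(x)\|^2$ is at most the squared distance from $\Phi(x)$ to the span of $\Phi(S_1)$, which is a diagonal entry of the matrix defining $\eta_1$. The same argument for $y$ gives $\gamma_2(E)\le\sqrt{\eta_1\eta_2}$. ∎

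Part (a) applies, after multiplication by a cutoff, to every kernel that is infinitely differentiable near a fixed compact set containing $X\times Y$. Symmetry is not needed. Part (b) transfers any entrywise estimate for symmetric Nyström approximation, such as those in [10, 14], to the rectangular form (2), with only a constant loss.

### 2.3 Keeping the original subsets

If the subsets must be kept, Lemma 2.2 still removes the pseudoinverse norm from (1). The unweighted case below is the usual pseudoskeleton argument [9].

**Proposition 2.1.** *Let $\kappa$ be $L$-Lipschitz, and let $W_1,W_2$ be invertible matrices of orders $r_1,r_2$ whose columns have norm at most $1$. Let $\eta>0$ satisfy*
$$\|(K_{xS_2}-K_{\pi_1x,S_2})W_2^{-1}\|\le\eta,\qquad \|W_1^{-T}(K_{S_1y}-K_{S_1,\pi_2y})\|\le\eta$$
*for all $x,y$. Put $A=W_1^{-T}K_{S_1S_2}W_2^{-1}$ and $U=W_2^{-1}A_\eta^+W_1^{-T}$. Then*
$$\|K-K_{XS_2}UK_{S_1Y}\|_{\max}\le L(\delta_1+\delta_2)+4\eta.$$

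*Proof.* With $c=W_1\mathbf e_{\pi_1x}$ and $c'=W_2\mathbf e_{\pi_2y}$, we have $W_2^{-T}K_{xS_2}^T=A^Tc+\eta\rho$ and $W_1^{-T}K_{S_1y}=Ac'+\eta\rho'$. All four vectors $c,c',\rho,\rho'$ have norm at most $1$. By Lemma 2.2, $K_{xS_2}UK_{S_1y}$ is within $4\eta$ of $c^TAc'=\kappa(\pi_1x,\pi_2y)$, which is within $L(\delta_1+\delta_2)$ of $\kappa(x,y)$. ∎

Identity weights allow $\eta=L\max(\sqrt{r_2}\,\delta_1,\sqrt{r_1}\,\delta_2)$. For the Gaussian kernel, take $W_i=K_{S_iS_i}^{1/2}$. The two norms in the hypothesis are then lengths of orthogonal projections of $\Phi(x)-\Phi(\pi_1x)$ and $\Phi(y)-\Phi(\pi_2y)$. The error is therefore at most $9\max(\delta_1,\delta_2)/\sigma$, for any subsets and in any dimension.

## 3 One-sided approximation of rectangular kernel matrices

The one-sided form is $K\approx UK_{IY}$, where the rows of $U$ indexed by $I$ form an identity matrix and the other entries are bounded. The estimate in [2, Theorem 3.3] for this form is $(1+2r_2)(1+\sqrt m)L\delta_2$.

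**Theorem 3.1.** *Let $I,J$ be returned by Algorithm 1. Let $U$ be obtained from $K_{XJ}(K_{IJ})_\tau^+$ by replacing the rows indexed by $I$ with the identity. Then every row of $U$ has norm at most $\sqrt6$, and*
$$\|K-UK_{IY}\|_{\max}\le\|E\|_{\max}+18\tau.$$
*In particular, the entrywise bounds of Theorems 2.3 and 2.4 hold for the one-sided form.*

*Proof.* For $x\notin I$, equation (5) gives $U_x=c^TAA_\tau^++\tau\rho^TA_\tau^+$. Its norm is at most $\|c\|+\|\rho\|\le\sqrt6$. The residual vanishes on the rows in $I$ and equals $K-B$ on the others, so Theorem 2.1 applies. ∎

If geometric selection is performed only on $Y$, as in [2], one can use the surrogate $(K_0)_{xy}=\kappa(x,\pi_2y)$. For Lipschitz kernels this gives the error $O(\sqrt{r_2}\,L\delta_2)$, which also follows from rectangular volume maximization [12]. For the Gaussian, $\gamma_2(E)\le\sqrt2\,\delta_2/\sigma$. The error is then $O(\delta_2/\sigma)$, so the whole factor $r_2\sqrt m$ is removed.

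## 4 Examples showing sharpness

The first two results concern all matrices $UK_{IY}$, and therefore all two-sided approximations as well. We begin with the factor $\sqrt r$ in Theorem 2.3(a). The construction uses DeVore's incoherent vectors [4], and related examples appear in [13, 16].

**Proposition 4.1.** *For every prime $p\ge3$ there are point sets, subsets with $r=p^2+2$, and a $1$-Lipschitz kernel such that*
$$\|K-UK_{IY}\|_{\max}\ge\tfrac16\sqrt r\,\min(\delta_1,\delta_2)>0$$
*for every $I$ with $|I|<p^3$ and every $U$.*

*Proof.* Let $W$ be the $p^3\times p^2$ incidence matrix of the graphs of the polynomials of degree at most two over $\mathbb F_p$. Each graph has $p$ points, and two distinct graphs share at most two. So $V=\mathrm{Id}-WW^T/p$ has entries in $[-2/p,0]$.

Put $K=[W,\ 0,\ V]$, with one zero column. Assign to the three groups of columns the points $2\mathbf e_j$ for $j\le p^2$, the origin, and $(2/p)\mathbf e_j$ for $p^2<j\le p^2+p^3$. Assign to the rows any points at mutual distance at least $2$. The kernel is then $1$-Lipschitz. Let $S_1$ be a single point and let $S_2$ consist of the first two groups. Then $\min(\delta_1,\delta_2)=2/p\le3/\sqrt r$.

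Denote the error by $\eta$, and choose $x\notin I$. Row $x$ of the residual is $v^TK$ for a vector $v$ with $v_x=1$. As $W^T\mathbf e_x$ has exactly $p$ entries equal to one and the rest zero,
$$1=v^TV\mathbf e_x+\tfrac1p(v^TW)(W^T\mathbf e_x)\le2\eta.$$
Hence $\eta\ge1/2$. ∎

The next lower bound holds for every pair of data sets. Let $\varrho_N(X)$ be the smallest covering radius of an $N$-point subset of $X$.

**Proposition 4.2.** *Let $1\le N<\min(m,n)$. There are $1$-Lipschitz maps $\Phi,\Psi$ such that the kernel $\langle\Phi(x),\Psi(y)\rangle$ satisfies*
$$\|K-UK_{IY}\|_{\max}\ge\tfrac14\varrho_N(X)\varrho_N(Y)$$
*whenever $|I|\le N$. If $X=Y$, the kernel can be taken positive semidefinite and $L$-Lipschitz, with the right side equal to $\frac12L\varrho_N(X)$.*

*Proof.* The first $N+1$ FPS points $x_i$ of $X$ are at mutual distance at least $\varrho_N(X)$. Put $\Phi_i(x)=\max(0,\varrho_N(X)/2-|x-x_i|)$. These coordinates are $1$-Lipschitz and are positive on disjoint balls. If $x,x'$ lie in different balls, with indices $i$ and $j$, then $\Phi_i(x)+\Phi_j(x')\le|x-x'|$. So $\Phi$ is $1$-Lipschitz. Define $y_i$ and $\Psi$ in the same way.

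The set $I$ misses some ball, say the $i$th. Then $K_{Iy_i}=0$, and the approximation vanishes at $(x_i,y_i)$, where the kernel equals $\varrho_N(X)\varrho_N(Y)/4$. If $X=Y$, take $\Psi=\Phi$. Since $\|\Phi\|\le\varrho_N(X)/2$, the kernel is Lipschitz with $L=\varrho_N(X)/2$. ∎

FPS with $N$ points attains covering radius at most $2\varrho_N$ [7]. Consequently, FPS followed by Algorithm 1 is worst-case optimal for the class in Theorem 2.3(c) on every pair $X,Y$, up to absolute factors in the error and in the number of points. The same holds for the class in Theorem 2.3(b) when $X=Y$.

Finally, the change of subsets is necessary. On the original subsets, the first term of (1) can be attained for every core, even by a positive semidefinite kernel.

**Proposition 4.3.** *For every power of two $N\ge2$ there are point sets, subsets with $r_1=r_2=N$ and $\delta_1>\delta_2=0$, and a $1$-Lipschitz positive semidefinite kernel on $X\cup Y$ such that*
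$$\|K-K_{XS_2}UK_{S_1Y}\|_{\max}\ge\tfrac1{12}\sqrt N\,\delta_1\quad\text{for every }U.$$

*Proof.* Let $\theta=N^{-1/2}$, and let $H$ be the normalized Sylvester–Hadamard matrix of order $N$. It is symmetric and orthogonal, with entries $\pm\theta$ and trace zero. The projection $\Pi=(\mathrm{Id}+H)/2$ satisfies $\Pi H=\Pi$.

Take points $u_i,x_i,v_i$ for $1\le i\le N$, with $|x_i-u_i|=2/N$ and all other distances at least $6$. Set $S_1=\{u_i\}$, $X=S_1\cup\{x_i\}$ and $S_2=Y=\{v_i\}$, so that $\delta_1=2/N$. Let $\kappa$ be the Gram kernel of
$$\Phi(v_i)=(\mathbf e_i,0),\qquad \Phi(u_i)=(\Pi\mathbf e_i,\Pi\mathbf e_i),\qquad \Phi(x_i)=\Phi(u_i)+\theta(H\mathbf e_i,-H\mathbf e_i).$$
Then $|\kappa|\le3$, and each difference $\kappa(x_i,z)-\kappa(u_i,z)$ is $0$, $\pm1/N$ or $2/N$. So $\kappa$ is $1$-Lipschitz.

The two square blocks of the residual are $R_1=\Pi(\mathrm{Id}-U\Pi)$ and $R_2=(\Pi+\theta H)(\mathrm{Id}-U\Pi)$. With $t=\operatorname{tr}(U\Pi)$, their traces are $N/2-t$ and $N/2-(1+\theta)t$. If $\eta$ denotes the error, then
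$$\theta N/2=(1+\theta)\operatorname{tr}R_1-\operatorname{tr}R_2\le3N\eta.$$
Thus $\eta\ge\theta/6=\sqrt N\,\delta_1/12$. ∎

## 5 Conclusion

A geometric selection of $r$ points can be converted in linear time into a skeleton approximation with $O(r)$ points whose error bound contains no pseudoinverse norm. For general Lipschitz kernels a factor $\sqrt r$ remains and is necessary in the worst case. For Lipschitz covariance kernels and for smooth kernels the rank disappears from the bound, and the error is governed by the product of the two covering radii. We have not optimized the constants or tested the method numerically. It remains open whether the deterministic arithmetic cost can be reduced from cubic to quadratic in $r$.
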